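\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\supp}{\operatorname{supp}}

\title{\LARGE\bf Exponential Convergence of the Semismooth Newton Flow for Optimal Control Problems with Equilibrium Constraints as the Gap Relaxation Vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study concerns the semismooth Newton flow of Lin and Ohtsuka for discretized optimal control problems with equilibrium constraints (OCPEC). The flow damps a residual at rate $\epsilon_T$ and reduces a relaxation parameter at rate $\epsilon_s$. Its local exponential convergence has been established when the parameter stops at a positive value. We let the parameter go to zero, where constraint qualifications fail and multipliers can diverge. Under conditions on one solution of the unrelaxed problem, the flow converges exponentially to that solution from all initial points near the start of the solution path if and only if $\epsilon_T\geq\epsilon_s$. The primal and primal--dual tracking rates are $\epsilon_T-\epsilon_s/2$ and $\epsilon_T-3\epsilon_s/2$, and both are optimal. The results cover both gap reformulations and nonpolyhedral sets, and the relaxed problems need not satisfy strict complementarity. For analytic data, a sufficiently large ratio $\epsilon_T/\epsilon_s$ gives exponential convergence without any regularity condition at the limit.
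\end{abstract}

\section{Introduction}

\subsection{Background, motivation and related works}

Contact, friction and switching can be modeled by coupling a differential equation to a variational inequality (VI) \cite{PS}. Controlling such a system optimally is an optimal control problem with equilibrium constraints (OCPEC). Its discretization is a mathematical program with equilibrium constraints (MPEC), for which the usual constraint qualifications fail.

Lin and Ohtsuka \cite{LO} replace each VI by a gap constraint $\varphi\leq s$ and follow the Karush--Kuhn--Tucker (KKT) points of the relaxed problems with a semismooth Newton flow. The KKT residual decays at rate $\epsilon_T$, while $s$ approaches a target $s_e$ at rate $\epsilon_s$. Their main result \cite[Theorem 2]{LO} is local exponential convergence to the KKT path. It assumes strict complementarity, the linear independence constraint qualification (LICQ), and a positive definite reduced Hessian for the relaxed problems.

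To solve the OCPEC itself one must take $s_e=0$. The proof in \cite{LO} does not reach this case, because it uses a uniform bound on inverse KKT matrices, and that bound is lost as $s\to0$. This leaves two questions:
\begin{itemize}
\item Does the flow exist for all time and converge when $s_e=0$?
\item How fast may $s$ be reduced, and what are the resulting rates?
\end{itemize}

Newton flows for smooth time-varying problems are studied in \cite{Oh,Fa}. Path-following methods that dispense with strict complementarity \cite{DKRV,LNK} assume strong regularity throughout the parameter range. The nonsmooth Newton flow of \cite{GPV} requires a uniformly positive definite generalized derivative. Neither hypothesis holds here at $s=0$.

For MPECs, the solution path of the Scholtes relaxation is analyzed in \cite{Sch,RW,SL}, and our assumptions are modeled on those of Ralph and Wright \cite{RW}. Fast local convergence is known for other algorithms, including interior-point methods \cite{RB,DFNS} and Newton-type methods that work directly with the complementarity structure \cite{HMW,Nu}. The latter need no strict complementarity of any kind. For gap reformulations, \cite{LO2} and \cite{BZZ} determine the stationarity type of limit points. We know of no earlier result on the conditioning of the gap-constrained KKT system as $s\to0$, or on the flow in this limit.

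\subsection{Contribution and outline}

We answer both questions without changing the flow.
\begin{itemize}
\item Near a strongly stationary point satisfying Assumptions \ref{as:licq}--\ref{as:sosc}, we show that the inverse KKT matrices are $O(s^{-3/2})$ and that their primal rows are $O(s^{-1/2})$. For $\epsilon_T\geq\epsilon_s$ this gives existence, uniqueness and exponential primal convergence of the flow, uniformly in $s_e\geq0$ (Theorem \ref{th:main}). The condition on the gains and the rates cannot be improved (Theorem \ref{th:sharp}).
\item For analytic data, we drop all assumptions at the limit. Along any regular path with bounded primal part, the conclusion of \cite[Theorem 2]{LO} holds uniformly in $s_e\geq0$ once $\epsilon_T/\epsilon_s$ is large enough (Theorem \ref{th:an}). This is false for $C^\infty$ data (Example \ref{ex:deg}).
\end{itemize}

Section \ref{s:pre} states the problem and the flow. Section \ref{s:gap} studies second derivatives of gap functions. Section \ref{s:conv} contains the convergence theorems, Section \ref{s:ex} gives examples, and Section \ref{s:end} concludes. The longer proofs are in the Appendix.

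\section{Preliminaries and problem formulation}\label{s:pre}

\subsection{Notation and nonsmooth analysis}

Norms are Euclidean. The gradient of a scalar function is a column, and $\nabla g$ is the Jacobian of a vector function $g$. An index set used as a subscript selects components or rows. We write $X\gtrsim Z$ if $X\geq CZ$ for a constant $C>0$, and $X\asymp Z$ if also $Z\gtrsim X$. A function is $LC^k$ if its $k$th derivative is locally Lipschitz. Clarke's generalized Jacobian is denoted by $\partial$. We use two facts about a semismooth map $T:\mathbb{R}^n\to\mathbb{R}^n$.
\begin{itemize}
\item \emph{Inverse function theorem} \cite{Cl}. If every matrix in $\partial T(Y)$ is nonsingular, then $T$ is a homeomorphism with Lipschitz inverse between neighborhoods of $Y$ and $T(Y)$.
\item \emph{Chain rule} (\cite[Proposition 6.2]{BLP}, applied to each component). If $Y(\cdot)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}T(Y(t))=\KK\dot Y(t)$ for all $\KK\in\partial T(Y(t))$.
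\end{itemize}

\subsection{Discretized OCPEC and its gap-constraint-based reformulations}

We write the discretized OCPEC as
\begin{equation}\label{eq:mpec}
\min_z J(z)\quad\text{s.t.}\quad h(z)=0,\quad \lambda_n\in\mathrm{SOL}(K,\eta_n),\quad n=1,\dots,N.
\end{equation}
Here $w_n=(\lambda_n,\eta_n)=E_nz$ are disjoint subvectors of $z$, and $\lambda\in\mathrm{SOL}(K,\eta)$ means that $\lambda\in K$ and $\eta^T(\omega-\lambda)\geq0$ for all $\omega\in K$. In \cite{LO}, $h$ collects the dynamics and the equations defining $\eta_n$. We allow arbitrary $J$ and $h$. The following assumption holds throughout.

\begin{assumption}\label{as:data}
$J$ and $h$ are $C^2$. The set $K=\{\lambda\mid g(\lambda)\geq0\}$ is nonempty and satisfies LICQ, with concave $LC^3$ functions $g_i$. The function $d$ below is strongly convex and $LC^3$.
\end{assumption}

For $a>0$, Auchmuty's gap function \cite{Au,LO} at $w=(\lambda,\eta)$ is
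\[
\varphi^a(w)=\max_{\omega\in K}L^a(w,\omega),\qquad
L^a(w,\omega)=\eta^T(\lambda-\omega)-aD_d(\omega,\lambda),
\]
where $D_d(\omega,\lambda)=d(\omega)-d(\lambda)-\nabla d(\lambda)^T(\omega-\lambda)$. The maximizer $\omega^a$ and its multiplier $\zeta^a$ form the unique solution of
\begin{equation}\label{eq:inner}
\eta+a\nabla d(\omega)-a\nabla d(\lambda)=\nabla g(\omega)^T\zeta
\end{equation}
with $0\leq\zeta\perp g(\omega)\geq0$. They are piecewise smooth, hence locally Lipschitz and semismooth, in $w$, and \cite{FP}
\begin{equation}\label{eq:grad}
\nabla\varphi^a(w)=\big(\eta+a\nabla^2d(\lambda)(\omega^a-\lambda),\ \lambda-\omega^a\big).
\end{equation}
The relaxed problem $\mathcal P(s)$ replaces the VIs in \eqref{eq:mpec} by either primal gap constraints or D-gap constraints:
\begin{align*}
\text{(P)}\qquad& g(\lambda_n)\geq0,\quad s-\varphi(w_n)\geq0, &&\varphi=\varphi^a;\\
\text{(D)}\qquad& s-\varphi(w_n)\geq0, &&\varphi=\varphi^a-\varphi^b,\quad b>a.
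\end{align*}
We collect these inequalities as $c(z,s)\geq0$. Problem $\mathcal P(0)$ is \eqref{eq:mpec}, and $\mathcal P(s)$ is infeasible for $s<0$ \cite[Proposition 1]{LO}.

\subsection{Semismooth Newton flow}

Let $Y=(z,v,\gamma_h,\gamma_c)$ and $\varrho_j=(v_j^2+\gamma_{c,j}^2)^{1/2}$. With the Fischer--Burmeister function $\Psi_j=\varrho_j-v_j-\gamma_{c,j}$, the KKT points of $\mathcal P(s)$ are the zeros of the semismooth map
\[
T(Y,s)=\big(\nabla J+\nabla h^T\gamma_h-\nabla c^T\gamma_c,\ \ h,\ \ c-v,\ \ \Psi\big)=T(Y,0)+sS,
\]
where $S$ is a constant vector. The generalized Jacobian $\partial T(Y)$ in $Y$ does not depend on $s$. Its elements have the form
\begin{equation}\label{eq:K}
\KK=\begin{bmatrix}\mathcal H&0&\nabla h^T&-\nabla c^T\\ \nabla h&0&0&0\\ \nabla c&-\mathrm{Id}&0&0\\ 0&-\operatorname{diag}\alpha&0&-\operatorname{diag}\beta\end{bmatrix},
\qquad \mathcal H=\nabla_z^2(J+\gamma_h^Th)+\sum_nE_n^TH_nE_n.
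\end{equation}
Here $H_n$ is a generalized Hessian in $w_n$ of $-\sum_j\gamma_{c,j}c_j$, summed over the inequalities of stage $n$. We always have $\alpha_j,\beta_j\geq0$ and $\frac12\leq\alpha_j+\beta_j\leq4$. If $\varrho_j>0$, then $\alpha_j=1-v_j/\varrho_j$ and $\beta_j=1-\gamma_{c,j}/\varrho_j$.

Let $\epsilon_T,\epsilon_s,s_0>0$ and $s_e\in[0,s_0]$. The flow of \cite{LO}, with unregularized KKT matrices as in the analysis there, is
\begin{equation}\label{eq:flow}
\dot s=-\epsilon_s(s-s_e),\qquad \KK\dot Y=-\epsilon_TT(Y,s)-S\dot s,\qquad \KK\in\partial T(Y),
\end{equation}
with $s(0)=s_0$ and $Y(0)=Y_0$. A \emph{solution} is a locally absolutely continuous curve that satisfies \eqref{eq:flow} at almost every time $\tau$ for some $\KK$.

\begin{definition}
A point $Y$ is \emph{regular} if all $\KK\in\partial T(Y)$ are nonsingular. A \emph{KKT path} is a continuous map $s\mapsto Y^*(s)$ on an interval with $T(Y^*(s),s)=0$; its primal part is $z^*(s)$. The path is regular if all its points are. The flow is \emph{well posed} at $Y_0$ if it has exactly one solution on $[0,\infty)$, this solution consists of regular points, and it satisfies \eqref{eq:flow} almost everywhere for every choice of $\KK$.
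\end{definition}

\section{Second-order structure of the gap functions}\label{s:gap}

Gap Hessians enter \eqref{eq:K} multiplied by diverging multipliers, so we need to know when their negative curvature is small. Fix $\bar w=(\bar\lambda,\bar\eta)$ with $\bar\lambda\in\mathrm{SOL}(K,\bar\eta)$. Put $G=\nabla g(\bar\lambda)$, let $\bar\zeta$ be the VI multiplier, so that $\bar\eta=G^T\bar\zeta$, and define
\[
A=\{i\mid g_i(\bar\lambda)=0\},\qquad A^+=\supp\bar\zeta,\qquad R=\textstyle\sum_i\bar\zeta_i\nabla^2g_i(\bar\lambda).
\]

For $A^+\subseteq I\subseteq A$, equation \eqref{eq:inner} with $g_I(\omega)=0$ and $\supp\zeta\subseteq I$ has a locally unique $LC^2$ solution $(\omega^{a,I},\zeta^{a,I})(w)$ near $\bar w$, by the implicit function theorem. The \emph{piece} $\varphi^{a,I}(w)=L^a(w,\omega^{a,I}(w))$ satisfies \eqref{eq:grad} with $\omega^{a,I}$ in place of $\omega^a$. A set $I_a$ is \emph{admissible} at $w$ if
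\[
\supp\zeta^a(w)\subseteq I_a\subseteq\{i\mid g_i(\omega^a(w))=0\},
\]
and likewise for $I_b$. Near any $w$ close to $\bar w$, the map $\nabla\varphi^a$ is a continuous selection of the gradients of the pieces admissible at $w$. Hence $\partial\nabla\varphi^a(w)$ lies in the convex hull of their Hessians.

\begin{example}\label{ex:scalar}
Let $K=\mathbb{R}_+$ and $d(\lambda)=\lambda^2/2$. On the wedge $a\lambda<\eta<b\lambda$ we have $I_a=\{1\}$ and $I_b=\emptyset$, and the D-gap function is the indefinite form $\lambda\eta-a\lambda^2/2-\eta^2/(2b)$. On the other three sectors, $I_a\subseteq I_b$ and the function is a convex quadratic. This pattern was used in \cite{LO2}.
\end{example}

The inclusion $I_a\subseteq I_b$ is what generalizes to curved sets and general $d$. For $A^+\subseteq I_a\subseteq I_b\subseteq A$, define
\[
\Phi=\varphi^{a,I_a}-\varphi^{b,I_b}\ \text{ in case (D)},\qquad
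\Phi=\varphi^{a,I_a}-g(\lambda)^T\zeta^{a,I_a}\ \text{ in case (P)},
\]
where in case (P) we always take $I_b=I_a$. Let $M$ be the manifold of points $(\lambda,\nabla g(\lambda)^T\zeta)$ with $(\lambda,\zeta)$ near $(\bar\lambda,\bar\zeta)$, $g_{I_b}(\lambda)=0$ and $\supp\zeta\subseteq I_a$. Its tangent space at $\bar w$ is
\[
\TT(I_a,I_b)=\{\xi=(\xi_\lambda,\,R\xi_\lambda+G^T\xi_\zeta)\mid G_{I_b}\xi_\lambda=0,\ \supp\xi_\zeta\subseteq I_a\}.
\]
By LICQ, $\xi$ determines $\xi_\zeta$. With derivatives of $g$ taken at $\bar\lambda$, set
\begin{align*}
\mu(p,q)&=(Rp-G^Tq,\ -p),\\
Q(p,q;\xi)&=\sum_i\big(\bar\zeta_i\nabla^3g_i[p,\xi_\lambda,\xi_\lambda]+2\xi_{\zeta,i}\,p^T\nabla^2g_i\xi_\lambda-q_i\,\xi_\lambda^T\nabla^2g_i\xi_\lambda\big).
\end{align*}
If $p=0$, then $Q$ is defined for every $\xi=(\xi_\lambda,\xi_\eta)$. If $g$ is affine, then $Q=0$.

\begin{proposition}\label{pr:curv}
The Hessian $\nabla^2\Phi$ is Lipschitz near $\bar w$. At each point of $M$ near $\bar w$, we have $\Phi=0$, $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$, and $\nabla^2\Phi$ annihilates the tangent space of $M$. Moreover, consider sequences $w\to\bar w$, $M\ni w^\circ\to\bar w$, $\xi\to\bar\xi$ and $\gamma\geq-o(1)$ such that $\gamma(w-w^\circ)$ is bounded.
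\begin{itemize}
\item[(a)] If $\gamma(w-w^\circ)\to0$, then $\liminf\gamma\,\xi^T\nabla^2\Phi(w)\xi\geq0$.
\item[(b)] Suppose that $\gamma\to\infty$, that $\gamma\nabla\Phi(w)\to\mu(p,q)$ with $\supp q\subseteq I_b$, and that $\gamma\,\xi^T\nabla^2\Phi(w)\xi$ is bounded above. Then $\bar\xi\in\TT(I_a,I_b)$ and $\liminf\gamma\,\xi^T\nabla^2\Phi(w)\xi\geq Q(p,q;\bar\xi)$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
This is proved in Appendix \ref{ap:curv}.
\end{IEEEproof}

\section{The Newton flow with vanishing relaxation}\label{s:conv}

\subsection{Problem setting and assumptions}

Let $\bar z$ be feasible for \eqref{eq:mpec}. Each stage has its own copy of the objects of Section \ref{s:gap}; we omit the index $n$ when discussing a single stage. Define
\[
\VV=\{(p,q)\mid G_{A^+}p=0,\ \supp q\subseteq A\}.
\]

\begin{assumption}[MPEC-LICQ and strong stationarity]\label{as:licq}
The linear map
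\[
(\gamma_h,(p_n,q_n)_n)\mapsto\nabla h(\bar z)^T\gamma_h+\textstyle\sum_nE_n^T\mu_n(p_n,q_n)
\]
is injective on $\mathbb{R}^{n_h}\times\prod_n\VV_n$. It takes the value $-\nabla J(\bar z)$ at a point $(\bar\gamma_h,(\bar p_n,\bar q_n)_n)$ of this space such that, in every stage, $G_i\bar p\geq0$ and $\bar q_i\geq0$ for $i\in A\setminus A^+$.
\end{assumption}

\begin{assumption}[Partial strict complementarity]\label{as:psc}
In every stage, $G_i\bar p+\bar q_i>0$ for $i\in A\setminus A^+$. In case (P) we also require the following: if $\bar p=0$ and $\min_{i\in A^+}\bar q_i/\bar\zeta_i<0$, then only one index attains this minimum.
\end{assumption}

Put $B_a=\{i\in A\mid G_i\bar p=0\}$ and $B_b=A^+\cup\{i\mid\bar q_i>0\}$. The first part of Assumption \ref{as:psc} says that $B_a\subseteq B_b$. Define
\[
W=\TT(B_a,B_b)\ \text{ if }\bar p\neq0,\qquad
W=\{\xi\mid G_i\xi_\lambda=0\text{ whenever }\bar q_i\neq0\}\ \text{ if }\bar p=0.
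\]
Since $\supp\bar q\subseteq B_b$, we have $\TT(B_a,B_b)\subseteq W$ in both cases.

\begin{assumption}[Strong second-order condition]\label{as:sosc}
For every $z'\neq0$ with $\nabla h(\bar z)z'=0$ and $E_nz'\in W_n$ for all $n$,
\[
z'^T\nabla_z^2(J+\bar\gamma_h^Th)(\bar z)z'+\textstyle\sum_nQ_n(\bar p_n,\bar q_n;E_nz')>0.
\]
\end{assumption}

To interpret these conditions, write each VI as $\eta=\nabla g(\lambda)^T\zeta$, $0\leq\zeta\perp g(\lambda)\geq0$. The resulting MPEC has the Lagrangian
\begin{equation}\label{eq:lag}
J+\bar\gamma_h^Th-\sum_n\big[\bar q_n^Tg(\lambda_n)+\bar p_n^T(\eta_n-\nabla g(\lambda_n)^T\zeta_n)+(\nabla g(\bar\lambda_n)\bar p_n)^T\zeta_n\big].
\end{equation}
Assumption \ref{as:licq} consists of the usual conditions for this MPEC, and its first part implies its second at any local minimizer \cite{SS}. Assumption \ref{as:psc} allows one of the two multipliers of a biactive pair to vanish, as in \cite{RW}. Its additional clause is automatic if $|A^+|\leq1$. The form in Assumption \ref{as:sosc} is the Hessian of \eqref{eq:lag}. None of the three assumptions involves a problem with $s>0$.

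\subsection{Convergence analysis}

For fixed $s$, regularity follows from a standard argument; compare \cite{FFK,LNK}.

\begin{lemma}\label{le:reg}
Let $T(Y,s)=0$ and let LICQ hold for $\mathcal P(s)$ at $z$. Suppose that every $\mathcal H$ in \eqref{eq:K} is positive definite on $\{z'\mid\nabla hz'=0,\ \nabla c_j^Tz'=0\text{ if }\gamma_{c,j}>0\}$. Then $Y$ is regular.
\end{lemma}
\begin{IEEEproof}
Let $\KK Y'=0$. The last block gives $v_j'\gamma_{c,j}'\leq0$ for all $j$, with $v_j'=0$ if $\gamma_{c,j}>0$ and $\gamma'_{c,j}=0$ if $c_j>0$. Thus $z'$ lies in the stated subspace and $z'^T\mathcal Hz'=v'^T\gamma_c'\leq0$. So $z'=0$ and $v'=0$, and LICQ gives $Y'=0$.
\end{IEEEproof}

In particular, a path along which the assumptions of \cite{LO} hold is regular. The next lemma is our main estimate. It also applies off the path.

\begin{lemma}\label{le:key}
Under Assumptions \ref{as:licq}--\ref{as:sosc}, there are $\rho,\delta,\bar s,C>0$ with the following property. If $\|z-\bar z\|\leq\rho$, $0<s\leq\bar s$ and $\|T(Y,s)\|\leq\delta s$, then $Y$ is regular and every $\KK\in\partial T(Y)$ satisfies
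\begin{equation}\label{eq:key}
\|Y\|\leq Cs^{-1/2},\qquad\|\Pi_z\KK^{-1}\|\leq Cs^{-1/2},\qquad\|\KK^{-1}\|\leq Cs^{-3/2},
\end{equation}
where $\Pi_zY=z$.
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix \ref{ap:key}.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:licq}--\ref{as:sosc} hold, in case (P) or (D).
\begin{itemize}
\item[(i)] For small $s_0$ there is a regular KKT path on $(0,s_0]$ with $z^*(s)\to\bar z$. Every KKT path for which $z^*(s)$ accumulates at $\bar z$ as $s\to0$ is regular for small $s$ and satisfies $\|z^*(s)-\bar z\|=O(\sqrt s)$.
\item[(ii)] Let $s_0>0$ be arbitrary, and let $Y^*$ be a regular KKT path on $(0,s_0]$ with $z^*(s)\to\bar z$. There are a neighborhood $\mathcal N$ of $Y^*(s_0)$ and a constant $k$ such that, for all $Y_0\in\mathcal N$, $s_e\in[0,s_0]$ and $\epsilon_T\geq\epsilon_s$, the flow is well posed and, for all $\tau\geq0$,
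\begin{align}
\|z(\tau)-z^*(s(\tau))\|&\leq k\|Y_0-Y^*(s_0)\|\,e^{-(\epsilon_T-\epsilon_s/2)\tau},\label{eq:rz}\\
\|Y(\tau)-Y^*(s(\tau))\|&\leq k\|Y_0-Y^*(s_0)\|\,e^{-(\epsilon_T-3\epsilon_s/2)\tau},\label{eq:rY}\\
\|z(\tau)-\bar z\|&\leq k\sqrt{s(\tau)}.\label{eq:rbar}
\end{align}
\end{itemize}
In particular, for $s_e=0$, $z(\tau)$ converges at rate $\epsilon_s/2$ to $\bar z$, which is a strict local minimizer of \eqref{eq:mpec}.
\end{theorem}

The gain condition and the exponents are optimal for each individual problem, in the following sense.

\begin{theorem}\label{th:sharp}
Let $s_e=0$ and let $Y^*$ be a KKT path on $(0,s_0]$.
\begin{itemize}
\item[(i)] If $\epsilon_T<\epsilon_s$, then every neighborhood of $Y^*(s_0)$ contains a point from which \eqref{eq:flow} has no solution on $[0,\infty)$.
\item[(ii)] In the setting of Theorem \ref{th:main}(ii), suppose that $\bar p_n\neq0$ for some $n$. Then $\|z^*(s)-\bar z\|\asymp s^{1/2}$ and $\|Y^*(s)\|\asymp s^{-1/2}$ as $s\to0$. For any $\epsilon_T\geq\epsilon_s$, neither \eqref{eq:rz} nor \eqref{eq:rY} holds with a larger rate, whatever $k$ and $\mathcal N$ are.
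\end{itemize}
\end{theorem}

\begin{remark}
The estimate of \cite[Theorem 2]{LO} is
\begin{equation}\label{eq:src}
\|Y(\tau)-Y^*(s(\tau))\|\leq k_1\|Y_0-Y^*(s_0)\|e^{-k_2\tau},\qquad k_2>0.
\end{equation}
In the setting of Theorem \ref{th:sharp}(ii), it holds at $s_e=0$ if and only if $\epsilon_T>\frac32\epsilon_s$. For $\epsilon_s\leq\epsilon_T\leq\frac32\epsilon_s$ it fails, although the primal variables still converge.
\end{remark}

The last theorem does not use Assumptions \ref{as:licq}--\ref{as:sosc}.

\begin{theorem}\label{th:an}
\begin{itemize}
\item[(i)] Let $s_e>0$ and let $Y^*$ be a regular KKT path on $[s_e,s_0]$. For all gains and all $Y_0$ near $Y^*(s_0)$, the flow is well posed and \eqref{eq:src} holds with $k_2=\epsilon_T$.
\item[(ii)] Let $J,h,g,d$ be real analytic, and let $Y^*$ be a regular KKT path on $(0,s_0]$ with $z^*$ bounded. Then $z^*(s)$ tends to a feasible point $\bar z$ of \eqref{eq:mpec}. There are $\kappa,\vartheta,k_1>0$ and a neighborhood $\mathcal N$ of $Y^*(s_0)$ such that, for all $Y_0\in\mathcal N$, $s_e\in[0,s_0]$ and $\epsilon_T\geq\kappa\epsilon_s$, the flow is well posed, \eqref{eq:src} holds with $k_2=\epsilon_T-\kappa\epsilon_s/2$, and $\|z(\tau)-\bar z\|\leq k_1s(\tau)^\vartheta$.
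\end{itemize}
\end{theorem}
\begin{IEEEproof}[Proof of Theorems \ref{th:main}--\ref{th:an}]
These are proved in Appendix \ref{ap:thm}.
\end{IEEEproof}

\begin{remark}
Together with Lemma \ref{le:reg}, Theorem \ref{th:an}(i) recovers \cite[Theorem 2]{LO} for $s_e>0$ without strict complementarity. That part uses only standard tools and is included for comparison.
\end{remark}

\section{Examples}\label{s:ex}

\begin{example}
Consider the linear complementarity system of \cite[Section V]{LO}. For a small time step, $h=0$ determines the states and controls as affine functions of $(\lambda_n,\eta_n)_n$, so MPEC-LICQ holds at every feasible point. The cost is strongly convex on $\{h=0\}$, and $K=\mathbb{R}_+$. Theorem \ref{th:main} therefore applies at every local minimizer that has no stage with $\bar\lambda_n=\bar\eta_n=\bar p_n=\bar q_n=0$. The experiment in \cite{LO} uses $\epsilon_T=50$, $\epsilon_s=10$ and $s_e=10^{-3}$. The same gains are admissible for $s_e=0$, with rates $45$, $35$ and $5$ in \eqref{eq:rz}--\eqref{eq:rbar}.
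\end{example}

\begin{example}\label{ex:deg}
Take case (P) with $N=2$, $K=\mathbb{R}_+$, $d(\lambda)=\lambda^2/2$, $a=1/2$ and no equality constraints. Then $\varphi=\eta^2$ for $\eta\leq\lambda/2$, and $\varphi=\lambda(\eta-\lambda/4)$ otherwise. Let $\chi$ be smooth, with $\chi(0)=0$ and $\chi>0$ elsewhere. Put $\pi(t)=t(2-\chi(t))$, $\tilde\eta_2=\eta_2-\lambda_2/4$ and
\[
2J=(\lambda_1-1)^2+(\eta_1-1)^2+(\lambda_2-\pi(\eta_1))^2+(\tilde\eta_2-\pi(\eta_1))^2.
\]
Assumptions \ref{as:licq} and \ref{as:sosc} hold at $\bar z=(1,0,0,0)$. Assumption \ref{as:psc} fails, since $\bar p_2=\bar q_2=0$.

For small $t=\sqrt s$, a KKT path is given by $\lambda_1=1$ and $\eta_1=\lambda_2=\tilde\eta_2=t$, with gap multipliers $(1+O(t))/(2t)$ and $1-\chi(t)$. LICQ and strict complementarity hold. In the coordinates $(\lambda_1,\eta_1,\lambda_2,\tilde\eta_2)$, the last $2\times2$ block of $\mathcal H$ has eigenvalue $2-\chi(t)$ on $(1,1)$ and $\chi(t)$ on $(1,-1)$. Only the first of these directions is coupled to $\eta_1$. The coupling is bounded, and the $\eta_1$ entry is of order $1/t$. So $\mathcal H\succ0$, and the assumptions of \cite{LO} hold along the path.

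Let $Y'$ have $\lambda_2'=1$, $\tilde\eta_2'=-1$, entry $1$ in the slack of $\lambda_2\geq0$, and zeros elsewhere. Near the path $T$ is $C^1$, and on the path $\KK Y'=\chi(\sqrt s)f$ for a fixed vector $f\neq0$. Take $s_e=0$ and start the flow with $T(Y_0,s_0)=\varepsilon f$. By \eqref{eq:res} below, for fixed $\tau$ and $\varepsilon\to0$,
\[
Y(\tau)-Y^*(s(\tau))=\frac{\varepsilon e^{-\epsilon_T\tau}}{\chi(\sqrt{s(\tau)})}\,Y'+o(\varepsilon).
\]
If $\chi(t)=t^{2l}$, then \eqref{eq:src} forces $k_2\leq\epsilon_T-l\epsilon_s$. If $\chi(t)=\exp(-1/t^2)$, then \eqref{eq:src} fails for all gains. Thus partial strict complementarity cannot be omitted from Theorem \ref{th:main}. In Theorem \ref{th:an}(ii), $\kappa$ has no universal bound, and analyticity cannot be weakened to $C^\infty$.
\end{example}

\section{Conclusion}\label{s:end}

The Newton flow on either gap reformulation can be run to zero relaxation. Under Assumptions \ref{as:licq}--\ref{as:sosc}, it converges exponentially to a solution of the discretized OCPEC precisely when the residual is damped at least as fast as the relaxation parameter. These results are local and concern the exact flow on a fixed time grid. Numerical integration as $s\to0$, dependence on the grid, and global convergence are not treated here.

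\appendices

\section{Proof of Proposition \ref{pr:curv}}\label{ap:curv}

\emph{Smoothness.} By \eqref{eq:grad}, $\nabla^2\varphi^{a,I}$ is $C^1$ apart from the term $a\nabla^3d(\lambda)[\omega^{a,I}-\lambda]$. The Hessian of $g^T\zeta^{a,I}$ is $C^1$ apart from $\sum_{i\in I}g_i\nabla^2\zeta_i^{a,I}$. Each exceptional term is a Lipschitz function times a $C^1$ function that vanishes at $\bar w$. Hence $\nabla^2\Phi$ is Lipschitz near $\bar w$ and strictly differentiable at $\bar w$. In particular, $\nabla^3\Phi(\bar w)$ exists and is symmetric.

\emph{Sign.} For $w$ near $\bar w$, the function
\begin{equation}\label{eq:ell}
\ell(\cdot)=L^a(w,\cdot)+g(\cdot)^T\zeta^{a,I_a}(w)
\end{equation}
is uniformly strongly concave on a fixed ball about $\bar\lambda$, and it is stationary at $\omega^{a,I_a}$. In case (P),
\begin{equation}\label{eq:PhiP}
\Phi(w)=\ell(\omega^{a,I_a})-\ell(\lambda)\asymp\|\omega^{a,I_a}-\lambda\|^2.
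\end{equation}
In case (D), $\omega^{a,I_a}$ maximizes $L^a(w,\cdot)$ over the points of the ball with $g_{I_a}=0$. One such point is $\omega^{b,I_b}$, because $I_a\subseteq I_b$. Therefore
\[
\varphi^{a,I_a}(w)\geq L^a(w,\omega^{b,I_b})\geq L^b(w,\omega^{b,I_b})=\varphi^{b,I_b}(w).
\]
So $\Phi\geq0$ in both cases. At $(\lambda,\nabla g(\lambda)^T\zeta)\in M$, the pair $(\lambda,\zeta)$ solves the equations of the pieces involved, so $\Phi=0$. Points of $M$ thus minimize $\Phi$, which gives the assertions about $M$.

\emph{Kernel.} Let $\nabla^2\Phi(\bar w)\xi=0$. The derivatives along $\xi$ of the maximizers involved all equal $\xi_\lambda$. This follows from \eqref{eq:PhiP} in case (P), and in case (D) from
\[
\nabla\Phi=\big(\nabla^2d(\lambda)[a(\omega^{a,I_a}-\lambda)-b(\omega^{b,I_b}-\lambda)],\ \omega^{b,I_b}-\omega^{a,I_a}\big).
\]
Differentiating the equations of the pieces now gives $\xi\in\TT(I_a,I_b)$.

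\emph{Limits.} It suffices to treat subsequences on which $\gamma(w-w^\circ)\to u$. By strict differentiability,
\[
\gamma\,\xi^T\nabla^2\Phi(w)\xi=\gamma\,\xi^T\nabla^2\Phi(w^\circ)\xi+\nabla^3\Phi(\bar w)[u,\bar\xi,\bar\xi]+o(1).
\]
The first term on the right is at least $-o(1)$, which proves (a). In (b) this term is bounded while $\gamma\to\infty$, so $\bar\xi\in\ker\nabla^2\Phi(\bar w)\subseteq\TT(I_a,I_b)$. Also $\nabla^2\Phi(\bar w)u=\lim\gamma\nabla\Phi(w)=\mu(p,q)$.

Choose a $C^2$ curve $\lambda(t)$ in $\{g_{I_b}=0\}$ through $\bar\lambda$ with velocity $\bar\xi_\lambda$, and let $w(t)=(\lambda(t),\nabla g(\lambda(t))^T(\bar\zeta+t\bar\xi_\zeta))\in M$. Expand $u^T\nabla\Phi(w(t))=0$ to second order. This gives
\[
\nabla^3\Phi(\bar w)[u,\bar\xi,\bar\xi]=-\mu(p,q)^T\ddot w(0).
\]
At $t=0$ we have $G_i\ddot\lambda=-\bar\xi_\lambda^T\nabla^2g_i\bar\xi_\lambda$ for $i\in I_b$, and
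\[
\ddot\eta=R\ddot\lambda+\textstyle\sum_i\big(\bar\zeta_i\nabla^3g_i[\bar\xi_\lambda,\bar\xi_\lambda]+2\bar\xi_{\zeta,i}\nabla^2g_i\bar\xi_\lambda\big).
\]
Hence $-\mu(p,q)^T\ddot w(0)=Q(p,q;\bar\xi)$, which proves (b). \hfill\IEEEQED

\section{Proof of Lemma \ref{le:key}}\label{ap:key}

Consider any sequence of triples $(Y,s,\KK)$ with $\KK\in\partial T(Y)$ and
\[
z\to\bar z,\qquad s\downarrow0,\qquad T(Y,s)=o(s).
\]
It suffices to show that, along a subsequence, $\KK$ is nonsingular and \eqref{eq:key} holds with some constant. Indeed, if the lemma were false, violations with $\rho=\delta=\bar s=1/l$ and $C=l$, $l=1,2,\dots$, would form a sequence with no such subsequence. We suppress the sequence index and pass to subsequences freely.

\subsection*{Step 1: The Fischer--Burmeister rows}

Put $\hat v_j=\varrho_j-\gamma_{c,j}$ and $\hat\gamma_j=\varrho_j-v_j$. Both are nonnegative, and direct computation gives
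\[
\hat v_j=v_j+\Psi_j=c_j+o(s),\qquad\hat\gamma_j=\gamma_{c,j}+o(s),\qquad\hat v_j\hat\gamma_j=\tfrac12\Psi_j^2=o(s^2).
\]
In particular, $c_j\geq-o(s)$ and $\gamma_{c,j}\geq-o(s)$. Call inequality $j$ \emph{tight} if $\gamma_{c,j}\gtrsim1$, and \emph{loose} if $c_j\gtrsim s$. We may assume that $c_j=o(s)$ whenever $j$ is not loose. Tight inequalities are not loose, and loose ones have $\gamma_{c,j}=o(s)$. For both kinds, $(\alpha_j,\beta_j)=(\hat\gamma_j,\hat v_j)/\varrho_j$. The equation
\begin{equation}\label{eq:fb}
\alpha_jv_j'+\beta_j\gamma'_{c,j}=0
\end{equation}
can therefore be solved as
\begin{equation}\label{eq:tl}
v_j'=o(s^2)\gamma_{c,j}'\quad(j\text{ tight}),\qquad\gamma_{c,j}'=o(1)v_j'\quad(j\text{ loose}).
\end{equation}

\subsection*{Step 2: Convergence of rescaled multipliers}

Fix a stage. Let $\gamma$ be the multiplier of its gap constraint and, in case (P), let $\theta$ be that of $g(\lambda)\geq0$. Let $m=-\sum_j\gamma_{c,j}\nabla c_j$. Here and through Step 5, $j$ ranges over the inequalities of the stage and $\nabla c_j$ is the gradient in $w$. Define
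\begin{align*}
\text{(D)}\qquad&e=\|\omega^b-\lambda\|,&&p=\gamma(\omega^a-\omega^b),&&q=\gamma(\zeta^b-\zeta^a);\\
\text{(P)}\qquad&e=\|\omega^a-\lambda\|,&&p=\gamma(\omega^a-\lambda),&&q=\theta-\gamma\zeta^a.
\end{align*}
With $\Lambda=1+\|p\|+\|q\|$, we claim that
\begin{equation}\label{eq:mult}
e=O(\sqrt s),\qquad\gamma=O(\Lambda/\sqrt s),\qquad m=\mu(p,q)+o(\Lambda),\qquad\operatorname{dist}((p,q),\VV)=o(\Lambda).
\end{equation}
We use the following consequence of \eqref{eq:inner} and \eqref{eq:grad}:
\begin{equation}\label{eq:gl}
\nabla_\lambda\varphi^a=\nabla g(\omega^a)^T\zeta^a+O(\|\omega^a-\lambda\|^2).
\end{equation}

\emph{Case (D).} By \eqref{eq:inner}, the point $(\omega^b,\nabla g(\omega^b)^T\zeta^b)$ is within $O(e)$ of $w$. At that point the Lipschitz map $(\omega^a,\zeta^a)$ takes the value $(\omega^b(w),\zeta^b(w))$. So $\|\omega^a-\omega^b\|+\|\zeta^a-\zeta^b\|=O(e)$ at $w$. Conversely, subtracting the two instances of \eqref{eq:inner} gives
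\[
(b-a)(\nabla d(\omega^b)-\nabla d(\lambda))=O(\|\omega^a-\omega^b\|+\|\zeta^a-\zeta^b\|).
\]
Hence this sum of norms is $\asymp e$, and $\|p\|+\|q\|\asymp|\gamma|e$. Testing each maximization with the other maximizer gives
\[
(b-a)D_d(\omega^b,\lambda)\leq\varphi\leq(b-a)D_d(\omega^a,\lambda).
\]
Thus $\varphi\asymp e^2$ and $e=O(\sqrt s)$. If $\gamma\geq1$, the gap constraint is tight, so $e\asymp\sqrt s$ and $\gamma=O(\Lambda/\sqrt s)$. By \eqref{eq:gl},
\[
\nabla\varphi=\mu(\omega^a-\omega^b,\zeta^b-\zeta^a)+o(e).
\]
This gives the formula for $m=\gamma\nabla\varphi$ and, by LICQ, $\|\nabla\varphi\|\asymp e$. Finally, $\supp q\subseteq A$, and $g_{A^+}(\omega^a)=g_{A^+}(\omega^b)=0$ gives $G_{A^+}p=o(\Lambda)$.

\emph{Case (P).} Here $\|p\|=|\gamma|e$. We have $\varphi=\Phi+g(\lambda)^T\zeta^a\leq s+o(s)$, where $\Phi\asymp e^2$ by \eqref{eq:PhiP} and $g(\lambda)\geq-o(s)$. Therefore $e=O(\sqrt s)$ and $g_{A^+}(\lambda)=O(s)$.

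Suppose that $\gamma\geq1$, so that $\varphi=s+o(s)$. If $\Phi\gtrsim s$, then $\gamma=\|p\|/e=O(\Lambda/\sqrt s)$. Otherwise $\zeta_i^ag_i(\lambda)\gtrsim s$ for some $i$. That inequality is loose, so $\theta_i=o(s)$. Since $g_i(\omega^a)=0$, we have $g_i(\lambda)=O(\sqrt s)$ and hence $\zeta_i^a\gtrsim\sqrt s$. Again $\gamma=(\theta_i-q_i)/\zeta_i^a=O(\Lambda/\sqrt s)$.

By \eqref{eq:gl}, the $\lambda$ part of $m$ is $\gamma(\nabla g(\omega^a)-\nabla g(\lambda))^T\zeta^a-\nabla g(\lambda)^Tq+o(\Lambda)$. Its $\eta$ part is $-p$. This gives the formula for $m$. For $i\notin A$ we have $q_i=\theta_i=o(s)$. For $i\in A^+$ we have $G_ip=-\gamma g_i(\lambda)+o(\Lambda)=o(\Lambda)$. This proves \eqref{eq:mult}.

The first block of $T$ reads $\nabla h(z)^T\gamma_h+\sum_nE_n^Tm_n=-\nabla J(\bar z)+o(1)$. By \eqref{eq:mult} and the injectivity in Assumption \ref{as:licq}, the vector $(\gamma_h,(p_n,q_n)_n)$ is bounded. It follows that
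\begin{equation}\label{eq:Ybd}
\|Y\|=O(s^{-1/2}).
\end{equation}
For this bound the first block of $T$ only needs to be bounded. Taking limits and using injectivity again, we obtain $\gamma_h\to\bar\gamma_h$ and $(p_n,q_n)\to(\bar p_n,\bar q_n)$.

\subsection*{Step 3: The admissible pieces}

Call a stage \emph{singular} if $\bar p\neq0$ in case (P), or if $(\bar p,\bar q)\neq0$ in case (D). In a singular stage, $\gamma e\asymp1$ and $\gamma\to+\infty$. In any other stage, $\gamma e\to0$.

Let $i\in A\setminus B_a$. Then $G_i\bar p>0$, so the stage is singular. The number $G_i\bar p$ is the limit of $\gamma(g_i(\omega^a)-g_i(\omega^b))$ in case (D), and of $\gamma(g_i(\omega^a)-g_i(\lambda))$ in case (P). Since $g_i(\omega^b)\geq0$ and $\gamma g_i(\lambda)\geq-o(1)$, respectively, we get $g_i(\omega^a)>0$. Next let $\bar q_i>0$. In case (D) this gives $\zeta_i^b>\zeta_i^a\geq0$. In case (P) it makes inequality $i$ tight, since $\theta_i=q_i+\gamma\zeta_i^a$. Thus all admissible sets satisfy
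\begin{equation}\label{eq:nest}
\text{(D)}\quad I_a\subseteq B_a\subseteq B_b\subseteq I_b;\qquad\qquad
\text{(P)}\quad I_a\subseteq B_a\subseteq B_b,\quad g_{B_b}(\lambda)=O(s).
\end{equation}
Proposition \ref{pr:curv} therefore applies to every admissible choice.

In case (D), let $\lambda^\circ=\omega^b$. In case (P), use LICQ to choose $\lambda^\circ=\lambda+O(s)$ with $g_{B_b}(\lambda^\circ)=0$. The point $w^\circ=(\lambda^\circ,\nabla g(\lambda^\circ)^T\zeta^a)$ lies on the manifold $M$ of every admissible choice, and $w-w^\circ=O(e+s)$. So $\gamma(w-w^\circ)$ is bounded, and it tends to zero in a nonsingular stage. Since $\nabla^2\Phi$ is Lipschitz,
\begin{equation}\label{eq:taylor}
\nabla\Phi(w)=\nabla^2\Phi(w^\circ)(w-w^\circ)+O(s)=\nabla^2\Phi(w)(w-w^\circ)+O(s).
\end{equation}

The stage matrix $H$ in \eqref{eq:K} is a convex combination of matrices $\tilde H$, one for each admissible choice. In case (D), $\tilde H=\gamma\nabla^2\Phi(w)$. In case (P), with $\zeta=\zeta^{a,I_a}$ and all derivatives taken in $w$,
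\begin{equation}\label{eq:HP}
\begin{split}
\tilde H&=\gamma\nabla^2\varphi^{a,I_a}-\sum_i\theta_i\nabla^2g_i\\
&=\gamma\nabla^2\Phi-\sum_iq_i\nabla^2g_i+\gamma\sum_{i\in I_a}\big(\nabla\zeta_i\nabla g_i^T+\nabla g_i\nabla\zeta_i^T\big)+o(1).
\end{split}
\end{equation}
The remainder is $\gamma\sum_{i\in I_a}g_i\nabla^2\zeta_i=O(\sqrt s)$. In both cases, $\|H\|=O(1+|\gamma|)=O(s^{-1/2})$. In case (P) we also have
\begin{equation}\label{eq:gP}
\nabla\varphi=\nabla\Phi+(\nabla g(\lambda)^T\zeta^a,0)+O(s),\qquad\text{and hence}\qquad\gamma\nabla\Phi\to\mu(\bar p,0).
\end{equation}

We next show that
\begin{equation}\label{eq:sv}
\text{the matrix with columns }\nabla c_j,\ j\text{ not loose, has full column rank and }\sigma_{\min}\gtrsim\sqrt s.
\end{equation}
In case (D), a gap constraint that is not loose has $\|\nabla\varphi\|\asymp e\asymp\sqrt s$. In case (P), the inequalities $i\notin A$ are loose, so LICQ settles the claim if the gap constraint is loose. If some $i\in A^+$ is loose, then $\lim\nabla\varphi=(G^T\bar\zeta,0)$ is independent of the other columns. In the remaining case, $\varphi=s+o(s)$ and $g_{B_b}(\lambda)=o(s)$. Then $\Phi=s+o(s)$, and the $\eta$ part of $\nabla\varphi$ has norm $e\asymp\sqrt s$, while the other columns have no $\eta$ part. This proves \eqref{eq:sv}.

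\subsection*{Step 4: A particular solution for one stage}

For a stage vector $(\xi,v',\gamma_c')$, put $m'=H\xi-\sum_j\gamma'_{c,j}\nabla c_j$, and denote the entries of $\gamma_c'$ by $\gamma'$ and $\theta'$. We claim that for every $f$ there is a stage vector satisfying \eqref{eq:fb} and $\nabla c_j^T\xi-v_j'=f_j$ for all $j$, with
\begin{equation}\label{eq:part}
\|\xi\|+\|m'\|=O(s^{-1/2})\|f\|,\qquad\|v'\|+\|\gamma_c'\|=O(s^{-3/2})\|f\|.
\end{equation}

Suppose first that $\gamma$ is bounded, so that $H$ is bounded. For the inequalities that are not loose, take $v_j'=\gamma'_{c,j}=0$ and solve $\nabla c_j^T\xi=f_j$ using \eqref{eq:sv}. For the loose ones, take $v_j'=\nabla c_j^T\xi-f_j$ and determine $\gamma'_{c,j}$ from \eqref{eq:tl}. This gives \eqref{eq:part}.

Now let $\gamma\to\infty$. The gap constraint is tight. In case (P), so is every $i\in B_b$, because $\theta=q+\gamma\zeta^a$. Hence $e\asymp\sqrt s$. Let $\hat\xi=w-w^\circ$ in case (D), and $\hat\xi=(0,\eta-\nabla g(\lambda)^T\zeta^a)=w-w^\circ+O(s)$ in case (P). Then $\hat\xi=O(\sqrt s)$ and
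\begin{equation}\label{eq:euler}
\nabla\varphi^T\hat\xi\asymp s,\qquad
H\hat\xi=\begin{cases}\gamma\nabla\varphi+O(\gamma s)&\text{(D)},\\ \gamma\nabla\varphi-\gamma(\nabla g(\lambda)^T\zeta^a,0)+O(\gamma s)&\text{(P)}.\end{cases}
\end{equation}
In case (D), this follows from \eqref{eq:taylor}, which also gives $\nabla\varphi^T\hat\xi=2\varphi+O(s^{3/2})$. In case (P), $\nabla\varphi^T\hat\xi=(\omega^a-\lambda)^T\nabla\ell(\lambda)\asymp e^2$ by strong concavity of \eqref{eq:ell}. For the second formula, use the first line of \eqref{eq:HP} and $\hat\xi_\lambda=0$, and expand $\nabla\varphi^{a,I_a}$ between $w$ and $w^\circ$, where its value is $(\nabla g(\lambda^\circ)^T\zeta^a,0)$.

In case (P), choose $\xi^1=O(\|f\|)$, linear in $f$, with $\nabla g_i^T\xi^1_\lambda=f_i$ for $i\in A$. In case (D), let $\xi^1=0$. Put $\xi=\xi^1+t\hat\xi$, where $t=O(\|f\|/s)$ makes $-\nabla\varphi^T\xi$ equal to the gap entry of $f$. Set $\gamma'=-t\gamma$ and, in case (P), $\theta_A'=-t\gamma\zeta_A^a$. The remaining entries are chosen as follows, the last two items applying only to case (P).
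\begin{itemize}
\item For the gap constraint, and for $i\in B_b$ in case (P), determine $v_j'$ from \eqref{eq:tl}. This gives $v_j'=o(1)\|f\|$.
\item For $i\in A\setminus B_b$ we have $\theta_i'=0$ by \eqref{eq:nest}, and we take $v_i'=0$.
\item For $i\notin A$, treat the loose inequality as in the bounded case.
\end{itemize}
By \eqref{eq:euler}, the leading terms of $m'$ cancel, leaving $m'=H\xi^1+O(|t|\gamma s)+O(\|f\|)$. So \eqref{eq:fb} and \eqref{eq:part} hold. The construction is linear in $f$ and produces the right-hand side $(\mathrm{Id}+o(1))f$. Inverting this matrix proves the claim.

\subsection*{Step 5: Homogeneous solutions for one stage}

Let a stage vector satisfy \eqref{eq:fb} and $v_j'=\nabla c_j^T\xi$ for all $j$. By \eqref{eq:tl}, \eqref{eq:sv} and the bound on $H$,
\begin{equation}\label{eq:gp}
\|\gamma_c'\|=O(s^{-1/2}\|m'\|+s^{-1}\|\xi\|).
\end{equation}
Suppose that $\xi\to\bar\xi$ and $m'\to\bar m'$. We show that
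\begin{gather}
\bar\xi\in W,\qquad\bar\xi^T\bar m'\geq Q(\bar p,\bar q;\bar\xi),\label{eq:h1}\\
\bar\xi=0\ \Longrightarrow\ \bar m'\in\mu(\VV).\label{eq:h2}
\end{gather}

By \eqref{eq:tl} and \eqref{eq:gp}, tight inequalities have $\nabla c_j^T\xi=o(s)$. In case (P), this implies
\begin{equation}\label{eq:cross}
\gamma\nabla g_i(\lambda)^T\xi_\lambda\to0\quad(i\in B_b),\qquad G_i\bar\xi_\lambda=0\quad(\bar q_i\neq0).
\end{equation}
To see this, distinguish three cases.
\begin{itemize}
\item If $\gamma\to\infty$, then every $i\in B_b$ is tight and $\gamma s\to0$. Here we also get $G_{B_b}\bar\xi_\lambda=0$.
\item If $\gamma\to0$, then $\theta\to\bar q$, so every $i$ with $\bar q_i\neq0$ is tight.
\item If $\gamma\to\bar\gamma\in(0,\infty)$, then $\bar p=0$, $B_b=A$ and $\theta\to\bar q+\bar\gamma\bar\zeta\geq0$. An index $i\in A$ with $\theta_i\to0$ must lie in $A^+$ and attain $\min_{l\in A^+}\bar q_l/\bar\zeta_l=-\bar\gamma$. By Assumption \ref{as:psc}, at most one index of $A$ is not tight, and it lies in $A^+$. The tight gap constraint gives $\bar\zeta^TG\bar\xi_\lambda=0$. Hence $G_A\bar\xi_\lambda=0$.
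\end{itemize}

Equation \eqref{eq:fb} gives $v'^T\gamma_c'\leq0$, so $\xi^Tm'\geq\xi^TH\xi$. Along a subsequence, one fixed admissible choice satisfies $\xi^TH\xi\geq\xi^T\tilde H\xi$. In case (P), by \eqref{eq:HP} and \eqref{eq:cross},
\[
\xi^T\tilde H\xi=\gamma\,\xi^T\nabla^2\Phi(w)\xi+Q(0,\bar q;\bar\xi)+o(1).
\]
In both cases, $\gamma\,\xi^T\nabla^2\Phi(w)\xi$ is thus bounded above. In a nonsingular stage, \eqref{eq:h1} follows from Proposition \ref{pr:curv}(a), together with \eqref{eq:cross} in case (P). In a singular stage, apply Proposition \ref{pr:curv}(b), with $(\bar p,\bar q)$ in case (D) and, by \eqref{eq:gP}, with $(\bar p,0)$ in case (P). This gives the inequality in \eqref{eq:h1} and $\bar\xi\in\TT(I_a,I_b)$. By \eqref{eq:nest}, and by $G_{B_b}\bar\xi_\lambda=0$ in case (P), we obtain $\bar\xi\in\TT(B_a,B_b)\subseteq W$.

For \eqref{eq:h2}, let $\bar\xi=0$ and take $\bar y\in\mu(\VV)^\perp=\TT(A^+,A)$. By LICQ, $\bar y$ is a limit of vectors
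\[
y=\Big(y_\lambda,\ \sum_i\zeta_i^a\nabla^2g_i(\lambda^\circ)y_\lambda+\nabla g(\lambda^\circ)^Ty_\zeta\Big),\qquad\nabla g_A(\lambda^\circ)y_\lambda=0,\quad\supp y_\zeta\subseteq A^+.
\]
Each is tangent at $w^\circ$ to every admissible $M$, so $\nabla^2\Phi(w^\circ)y=0$. Consequently $\gamma\nabla^2\Phi(w)y=O(1)$ and, by \eqref{eq:taylor}, $\nabla\Phi(w)^Ty=O(s)$. In case (P) we also have $\nabla g_A(\lambda)y_\lambda=O(s)$. With \eqref{eq:HP}, \eqref{eq:gP} and \eqref{eq:cross}, it follows that $y^TH\xi\to0$, and that $\nabla c_j^Ty=O(s)$ for every inequality other than $g_i\geq0$, $i\notin A$. Those exceptions are loose, so their $\theta_i'$ tend to zero. Since $s\|\gamma_c'\|\to0$ by \eqref{eq:gp}, we get $\bar y^T\bar m'=0$. This proves \eqref{eq:h2}.

\subsection*{Step 6: The full system}

Consider $\KK Y'=(f_1,f_2,f_3,f_4)$, first with $f_3=f_4=0$. Step 5 applies to each stage with $\xi_n=E_nz'$, and the first two blocks read
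\begin{equation}\label{eq:lin}
\nabla_z^2(J+\gamma_h^Th)z'+\nabla h^T\gamma_h'+\textstyle\sum_nE_n^Tm_n'=f_1,\qquad\nabla hz'=f_2.
\end{equation}
We claim that eventually, for all such solutions,
\begin{equation}\label{eq:apr}
\|z'\|+\|\gamma_h'\|+\textstyle\sum_n\|m_n'\|=O(\|f_1\|+\|f_2\|).
\end{equation}
Otherwise, along a subsequence, there are solutions with left side equal to $1$, with $f_1,f_2\to0$, and with $z',\gamma_h',m_n'$ convergent. Multiply the first equation of \eqref{eq:lin} by $z'$ and take limits. By \eqref{eq:h1} and Assumption \ref{as:sosc}, $z'\to0$. Then \eqref{eq:h2}, \eqref{eq:lin} and Assumption \ref{as:licq} give $\gamma_h'\to0$ and $m_n'\to0$, a contradiction. Combining \eqref{eq:apr} with \eqref{eq:gp} gives $\|Y'\|=O(s^{-1})(\|f_1\|+\|f_2\|)$. In particular, $\KK$ is nonsingular.

For general $f$, subtract from $Y'$ the vector with $v_j'=\gamma'_{c,j}=-f_{4,j}/(\alpha_j+\beta_j)$ and zeros elsewhere. This removes $f_4$ and changes $f_1$ and $f_3$ by $O(\|f\|)$. Next remove $f_3$ by subtracting the stage vectors of Step 4, with primal part $\sum_nE_n^T\xi_n$. By \eqref{eq:part}, the remaining $f_1$ and $f_2$ are $O(s^{-1/2})\|f\|$. The case already treated now gives $\|z'\|=O(s^{-1/2})\|f\|$ and $\|Y'\|=O(s^{-3/2})\|f\|$. Together with \eqref{eq:Ybd}, this proves the lemma. \hfill\IEEEQED

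\section{Proofs of Theorems \ref{th:main}--\ref{th:an}}\label{ap:thm}

By the chain rule, every solution of \eqref{eq:flow} satisfies
\begin{equation}\label{eq:res}
T(Y(\tau),s(\tau))=e^{-\epsilon_T\tau}r_0,\qquad r_0=T(Y_0,s_0).
\end{equation}
A \emph{lift} of a Lipschitz curve $(r(t),s(t))$ is a continuous curve of regular points with $T(Y(t),s(t))=r(t)$, that is, $T(Y(t),0)=r(t)-s(t)S$. The map $T(\cdot,0)$ is a local homeomorphism with Lipschitz inverse on the open set of regular points. Hence a lift from a given regular point exists locally, is the only continuous solution from that point, and extends as long as it stays in a compact set of regular points. It depends continuously on the starting point and on the curve. It is locally Lipschitz, and the chain rule gives
\begin{equation}\label{eq:lift}
\dot Y=\KK^{-1}(\dot r-S\dot s)\quad\text{almost everywhere, for every }\KK\in\partial T(Y).
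\end{equation}

\begin{lemma}\label{le:tube}
Let $Y^*$ be a regular KKT path on an interval $\Sigma\subseteq(0,s_0]$ containing $s_0$. Let $\delta>0$ and $\kappa\geq0$. Suppose that, for $s\in\Sigma$ and $\|r\|\leq\delta s^\kappa$, the segment $(tr,s)$, $0\leq t\leq1$, has a lift from $Y^*(s)$. Denote its endpoint by $\YY(r,s)$. Then there are a neighborhood $\mathcal N$ of $Y^*(s_0)$ and a constant $L$ with the following property. If $Y_0\in\mathcal N$, $\epsilon_T\geq\kappa\epsilon_s$ and $s(\tau)$ stays in $\Sigma$, then the flow is well posed and
\[
Y(\tau)=\YY(e^{-\epsilon_T\tau}r_0,s(\tau)),\qquad\|r_0\|\leq L\|Y_0-Y^*(s_0)\|.
\]
\end{lemma}
\begin{IEEEproof}
Choose $\mathcal N$ so that $T(\cdot,s_0)$ is Lipschitz on it, $\|r_0\|\leq\delta s_0^\kappa$ and $Y_0=\YY(r_0,s_0)$. Since $s(\tau)\geq s_0e^{-\epsilon_s\tau}$, we have $e^{-\epsilon_T\tau}\|r_0\|\leq\delta s(\tau)^\kappa$. The map $\YY$ is continuous, so the displayed curve is a lift. By \eqref{eq:lift} it solves \eqref{eq:flow} for every choice of $\KK$. By \eqref{eq:res} it is the only solution.
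\end{IEEEproof}

For any regular path, let $\rho_*(s)$ be the supremum of the numbers $t\in(0,1]$ such that $\sigma_{\min}(\KK)\geq t$ whenever $\KK\in\partial T(Y)$ and $\|Y-Y^*(s)\|\leq t$. Since $\partial T$ is upper semicontinuous with compact values, $\rho_*$ is bounded away from zero on compact intervals. By \eqref{eq:lift}, for $0<t<\rho_*(s)$,
\begin{equation}\label{eq:loc}
\|r\|\leq t^2/2\quad\Longrightarrow\quad\YY(r,s)\text{ exists and }\|\YY(r,s)-Y^*(s)\|\leq\|r\|/t.
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Take the constants of Lemma \ref{le:key}, and reduce $\bar s$ so that $C(2\|S\|+\delta)\sqrt{\bar s}\leq\rho/4$.

(i) Start from a KKT point of some $\mathcal P(s)$ with $0<s\leq\bar s$ and $\|z-\bar z\|\leq\rho/4$, and lift the curve $r=0$ in both directions of $s$. By \eqref{eq:key} and \eqref{eq:lift}, $\|dz/ds\|\leq C\|S\|s^{-1/2}$. So $z$ stays within $\rho/2$ of $\bar z$, and $Y$ is bounded on compact subintervals. The lift is therefore a regular KKT path on $(0,\bar s]$. Its primal part has a limit $z^*(0)$, with $\|z^*(s)-z^*(0)\|\leq2C\|S\|\sqrt s$. By uniqueness of lifts, this proves the second sentence of (i). There are only finitely many such paths, because the zeros of $T(\cdot,\bar s)$ with $\|z-\bar z\|\leq\rho/2$ are isolated and form a compact set.

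Next we check that $\bar z$ is a strict local minimizer. Consider the problem of minimizing $J$ over $(z,\zeta)$ subject to $h=0$ and, in each stage,
\[
\eta=\nabla g(\lambda)^T\zeta,\qquad\supp\zeta\subseteq A,\qquad g_{A^+}(\lambda)=0,\qquad g_i(\lambda)\geq0,\ \ \zeta_i\geq0\ \ (i\in A\setminus A^+).
\]
By Assumption \ref{as:licq}, $(\bar z,\bar\zeta)$ is a KKT point, with Lagrangian \eqref{eq:lag}. Every nonzero critical direction has $z'\neq0$ and $E_nz'\in\TT(B_a,B_b)\subseteq W_n$. So Assumption \ref{as:sosc} gives the second-order sufficient condition. Feasible points of \eqref{eq:mpec} near $\bar z$, together with their VI multipliers, are feasible for this problem and close to $(\bar z,\bar\zeta)$. Hence $\bar z$ is a strict local minimizer of \eqref{eq:mpec}.

Since $\bar z$ is feasible for $\mathcal P(s)$, minimizers $z_s$ of $\mathcal P(s)$ over a small closed ball about $\bar z$ tend to $\bar z$. For small $s$ they satisfy the Fritz John conditions. Suppose that the cost multiplier vanished along a sequence $s\to0$. Scaling $(\gamma_h,\gamma_c)$ to norm $1/s$ and setting $v=c$ would give points at which the first block of $T$ is bounded and the others vanish. This contradicts \eqref{eq:Ybd}. So $z_s$ is a KKT point for small $s$. One of the finitely many paths contains such points for arbitrarily small $s$, and its limit is $\bar z$.

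(ii) We may assume $\bar s\leq s_0$. Let $s\leq\bar s$ and $\|r\|\leq\delta s$. Along the lift of $(tr,s)$, the point $z$ moves by at most $C\delta\sqrt s\leq\rho/4$, so Lemma \ref{le:key} remains applicable. Thus $\YY(r,s)$ exists and
\[
\|\Pi_z\YY(r,s)-z^*(s)\|\leq Cs^{-1/2}\|r\|,\qquad\|\YY(r,s)-Y^*(s)\|\leq Cs^{-3/2}\|r\|.
\]
By \eqref{eq:loc}, this extends to $s\in[\bar s,s_0]$ after changing $\delta$ and $C$. Apply Lemma \ref{le:tube} with $\kappa=1$. The bound $s(\tau)\geq s_0e^{-\epsilon_s\tau}$ gives \eqref{eq:rz} and \eqref{eq:rY}. The bound $\|r\|\leq\delta s$ and part (i) give \eqref{eq:rbar}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:sharp}]
Start at $Y_0=Y^*(s_0-\varepsilon)$ with small $\varepsilon>0$. Then $r_0=\varepsilon S$, and \eqref{eq:res} becomes
\[
T(Y(\tau),\sigma(\tau))=0,\qquad\sigma(\tau)=s_0e^{-\epsilon_s\tau}-\varepsilon e^{-\epsilon_T\tau}.
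\]

(i) If $\epsilon_T<\epsilon_s$, then $\sigma(\tau)$ eventually becomes negative. This is impossible, since $\mathcal P(\sigma)$ is then infeasible.

(ii) Steps 2 and 3 of Appendix \ref{ap:key} apply to any sequence on the path with $s\to0$. In a stage with $\bar p\neq0$ they give $\gamma e\asymp1$, $\gamma=O(s^{-1/2})$ and $e=O(s^{1/2})$. Hence $\gamma\asymp s^{-1/2}$ and $e\asymp s^{1/2}$. Since $e=O(\|z^*-\bar z\|)$, the two stated orders follow.

For $\epsilon_T\geq\epsilon_s$, the solution is $Y(\tau)=Y^*(\sigma(\tau))$. Suppose that \eqref{eq:rY} holds with rate $\epsilon_T-\nu\epsilon_s$, where $\nu<3/2$. Divide by $\varepsilon$ and let $\varepsilon\to0$ at fixed $\tau$. As $Y^*$ is locally Lipschitz, we obtain $\|dY^*/ds\|=O(s^{-\nu})$ almost everywhere. Integration gives $\|Y^*(s)\|=o(s^{-1/2})$, a contradiction. In the same way, \eqref{eq:rz} with $\nu<1/2$ would give $\|z^*(s)-\bar z\|=o(s^{1/2})$.
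\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:an}]
Part (i) follows from \eqref{eq:loc} and Lemma \ref{le:tube} with $\kappa=0$.

For (ii) we use the o-minimal structure $\mathbb{R}_{\mathrm{an}}$ \cite{DM}. Its definable sets include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. They are closed under first-order definitions and under taking connected components. As $s\downarrow0$, a definable function of $s$ is either eventually zero or asymptotic to a nonzero multiple of a rational power of $s$.

Let $Z$ be a bounded open box containing all points within distance $1$ of the image of $z^*$. Over $Z$, the maximizers and multipliers in \eqref{eq:inner} are bounded and are described by analytic equations and inequalities. So they are definable. Hence $T$ and $\partial T$ are definable on $\{z\in Z\}$, since $T$ depends semialgebraically on the other variables. Consider the definable set
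\[
\{(Y,s)\mid z\in Z,\ 0<s\leq s_0,\ Y\text{ regular},\ T(Y,s)=0\}.
\]
The graph of $Y^*$ is connected and closed in this set, and it is open in it by the inverse function theorem. So $Y^*$ is definable, and then so is $\rho_*$.

It follows that $z^*(s)=\bar z+O(s^\vartheta)$ for some $\bar z$ and $\vartheta>0$, and $\bar z$ is feasible by continuity. It also follows that $\rho_*(s)>c_0s^{\kappa/2}$ on $(0,s_0]$ for some $c_0,\kappa>0$. By \eqref{eq:loc}, $\YY(r,s)$ exists for $\|r\|\leq c_0^2s^\kappa/2$, and
\[
\|\YY(r,s)-Y^*(s)\|\leq c_0^{-1}s^{-\kappa/2}\|r\|.
\]
Lemma \ref{le:tube} now gives the assertions, after replacing $\vartheta$ by $\min(\vartheta,\kappa/2)$.
\end{IEEEproof}

\end{document}
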